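\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}

\begin{document}

\title{The optimal mutual coherence of sensing matrices for spherical harmonics and Wigner D-functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sampling patterns for sparse recovery on the sphere and the rotation group are commonly designed by minimizing the mutual coherence of the sensing matrix. In this paper, we determine the value of this minimization problem up to logarithmic factors, for $N$ basis functions and any number $m\le c_0N$ of samples, where $c_0$ is an absolute constant. Apart from the trivial cap at one, the optimal coherence is $\min\{N^{1/8}m^{-1/2},N^{1/2}m^{-1}\}$ for spherical harmonics and $\min\{N^{1/6}m^{-1/2},N^{1/3}m^{-3/4}\}$ for Wigner D-functions. In particular, every pattern on the rotation group misses the Welch bound by a factor of order at least $N^{1/12}$, even when $m$ is proportional to $N$. We also solve the problem in which the samples may be weighted. The lower bounds rest on expansions of modulated Gaussian beams and on an inequality for Wigner 3j symbols. The matching patterns are obtained by randomizing regular grids in selected directions.
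\end{abstract}

\section{Introduction}
A function on the sphere $\Sp$ or the rotation group $\SO$ with a sparse expansion in spherical harmonics or Wigner D-functions can be recovered from fewer samples than it has coefficients \cite{RW,BDWZ,BBM1}. In applications such as spherical near-field antenna measurement, one pattern of $m$ points is fixed in advance, and its quality should be certified by a computable quantity. The usual choice is the mutual coherence of the $m\times N$ sensing matrix. The basic design question is then how small this coherence can be made by choosing the points.

The available benchmark is the Welch bound \cite{Welch}, which is of order $m^{-1/2}$ and holds for every matrix. Bangun, Behboodi and Mathar \cite{BBM1,BBM2} proposed a second benchmark for patterns with equispaced $\cos\theta$, namely the normalized inner product of two sampled Legendre polynomials. Their optimization algorithms reach it on the sphere and fail to reach it on the rotation group. This leaves open whether the failure is due to the algorithms, whether other elevations would do much better, and whether the Welch bound is the correct target for unrestricted patterns.

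In this work, we answer these questions at large bandwidth by determining the optimal coherence over all patterns, up to logarithmic factors. Since the rows of such matrices are often rescaled by a preconditioner, we treat both equal and arbitrary weights. The four resulting problems have four different answers, each with two regimes.

\subsection{Related Works}
The unrestricted minimization problem is posed in \cite[eq.~(14)]{BC} and attacked there numerically. The lower bounds in \cite{BBM1,BBM2} depend on prescribed elevations and involve only columns of equal orders. For unrestricted patterns we know of no earlier lower bound of larger order than that of Welch. By comparison, partial Fourier matrices attain the Welch bound whenever a suitable difference set exists \cite{XZG}. For $m\ge CN$, the spherical designs of \cite{BRV} on $\Sp$ and on the double cover $\mathbb S^3$ of $\SO$ give coherence zero. The problem is therefore specific to the compressive range.

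Random patterns with preconditioning are analyzed through the restricted isometry property in \cite{RW,BDWZ,BBM1}. These works identify the concentration of basis functions, along Gaussian beams and at caustics, as the source of powers of $N$ in their upper bounds. We use the related pointwise estimates of \cite{BDWZ,HS,Kras}.

Several classical ideas enter our proofs. The positivity argument in the lower bounds is that of the Cassels--Montgomery lemma \cite{Mont,BGG}. The telescoping sum which controls the column norms is of the kind used for Tur\'an determinants \cite{DN}. Our patterns are variants of jittered sampling \cite{BeckChen} and Latin hypercube sampling \cite{MBC}. The use of Wigner 3j symbols for coherence analysis comes from \cite{BBM1,BBM2}.

\subsection{Summary of Contributions}
\begin{itemize}
\item In Section \ref{sec:main} we state lower and upper bounds on the optimal coherence on $\Sp$ and $\SO$, with and without weights, which agree up to logarithmic factors. They show that the equispaced elevations of \cite{BBM2} are optimal on the sphere within a factor $\log N$ once $m\ge N^{3/4}$. They also show that the corresponding benchmark is out of reach of every pattern on $\SO$.
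\item In Section \ref{sec:beams} we show that small coherence forces bounded column norms. This allows us to treat arbitrary points and weights without any equidistribution assumption. We then bound the expansion coefficients of modulated beams, which gives access to columns of unequal orders.
\item Sections \ref{sec:ineq} and \ref{sec:design} contain the estimates and the sampling patterns behind the upper bounds. All proofs are collected in Sections \ref{sec:proofmain} and \ref{sec:prooflem}.
\end{itemize}

\subsection{Notation}
We write $\theta,\phi,\chi$ for elevation, azimuth and polarization, and $z=\cos\theta$. The relation $x\lesssim y$ means $x\le Cy$ with an absolute constant $C$, and $x\asymp y$ means $x\lesssim y\lesssim x$. For a measure $\nu$, we put $\inner{g}{h}_\nu=\int g\overline h\dd\nu$ and denote the associated norm by $\norm{\cdot}_\nu$. The total variation and the oscillation of a function on an interval $I$ are $\TV_I$ and $\osc_I$. The bandwidth $B$ is always larger than a suitable absolute constant.

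\section{Definitions and Problem Formulation}
\subsection{Wigner D-functions}
Let $\sigma$ be the invariant probability measure on $\Sp$ or $\SO$. For a degree $l\ge0$ and orders $|k|,|n|\le l$, let $\mathrm d_l^{k,n}$ be the Wigner d-function and set
\[
f_l^{k,n}(z)=\sqrt{2l+1}\,\mathrm d_l^{k,n}(z),\qquad \psi_l^{k,n}=e^{-\ii k\phi}f_l^{k,n}(z)e^{-\ii n\chi}.
\]
The functions $\psi_l^{k,n}$ form an orthonormal basis of $L^2(\SO,\sigma)$. Those with $n=0$ are the spherical harmonics, up to constant factors and the sign of $k$. We recall some standard facts \cite{VMK}. With $l_0=\max\{|k|,|n|\}$,
\begin{equation}\label{eq:jacobi}
f_l^{k,n}(z)=(1-z)^{|k-n|/2}(1+z)^{|k+n|/2}\times(\text{a Jacobi polynomial of degree }l-l_0).
\end{equation}
For fixed orders, $f_l=f_l^{k,n}$ satisfies
\begin{equation}\label{eq:rec}
zf_l=\alpha_{l+1}f_{l+1}+\gamma_lf_l+\alpha_lf_{l-1},\qquad
\alpha_l=\frac{\sqrt{(l^2-k^2)(l^2-n^2)}}{l\sqrt{4l^2-1}},\quad \gamma_l=\frac{kn}{l(l+1)},
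\end{equation}
where $\alpha_{l_0}=0$ and $\gamma_0=0$. It is an eigenfunction, with eigenvalue $l(l+1)$, of
\begin{equation}\label{eq:ode}
\Delta_{k,n}=\Delta_{n,k}=-\partial_\theta^2-\cot\theta\,\partial_\theta+k^2+\frac{(n-kz)^2}{\sin^2\theta}.
\end{equation}
We use the pointwise bounds
\begin{equation}\label{eq:sup}
(f_l^{k,n})^2\le 2l+1,\qquad \sin\theta\,(f_l^{k,n})^2\lesssim (l+1)^{1/2},\qquad |z|^{1/3}(1-z^2)^{1/3}(f_l^{k,0})^2\lesssim(l+1)^{1/3}.
\end{equation}
The first follows from unitarity. The second is proved in \cite{HS} and the third in \cite{BDWZ}.

A basis function with $l=l_0$ is called a \emph{beam}. Its modulus is one of the functions $\beta_{l,r}=|f_l^{l,r}|$ with $|r|\le l$, where
\begin{equation}\label{eq:beam}
\beta_{l,r}(z)^2=(2l+1)\binom{2l}{l+r}\Big(\frac{1+z}2\Big)^{l+r}\Big(\frac{1-z}2\Big)^{l-r}.
\end{equation}
By Stirling's formula,
\begin{equation}\label{eq:peak}
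\beta_{l,r}(\tau)^2\asymp\sqrt{l+1}\qquad\text{if }|\tau|\le4/5\text{ and }|r-l\tau|\le1 .
\end{equation}

\subsection{Problem Formulation}
The basis functions of degree less than $B$ are called \emph{columns} and are denoted by $\psi_a,\psi_b,\dots$, with real factors $f_a,f_b,\dots$. Their number is $N=B^2$ on $\Sp$ and $N=B(4B^2-1)/3$ on $\SO$. A \emph{weighted pattern} is a probability measure $\nu=\sum_{p=1}^mw_p\delta_{x_p}$, where each point $x_p$ is specified by its angles. It is \emph{unweighted} if $w_p=1/m$ for all $p$. The sensing matrix has the entries $\sqrt{w_p}\,\psi_a(x_p)$, and its mutual coherence is
\[
\mu(\nu)=\max_{a\ne b}\frac{|\inner{\psi_a}{\psi_b}_\nu|}{\norm{\psi_a}_\nu\norm{\psi_b}_\nu}.
\]
We set $\mu(\nu)=1$ if a column has norm zero. For $X\in\{\Sp,\SO\}$, let $\mu_X(m,B)$ be the infimum of $\mu(\nu)$ over unweighted patterns, and let $\mu_X^{\mathrm w}(m,B)$ be the infimum over weighted patterns. The Welch bound reads
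\begin{equation}\label{eq:welch}
\mu(\nu)^2\ge\frac{N-m}{m(N-1)}.
\end{equation}
The equispaced elevations of \cite{BBM1,BBM2} are
\begin{equation}\label{eq:grid}
z_p=\frac{2p-m-1}{m-1},\qquad p=1,\dots,m.
\end{equation}
The benchmark $\mu_{\mathrm{LB}}$ of these papers is the modulus of the normalized inner product of $\psi_{B-1}^{0,0}$ and $\psi_{B-3}^{0,0}$ on \eqref{eq:grid}.

\subsection{Product of Wigner D-functions}
With $k=k_1+k_2$ and $n=n_1+n_2$, the Clebsch--Gordan series \cite{VMK} is
\begin{equation}\label{eq:CG}
\psi_{l_1}^{k_1,n_1}\psi_{l_2}^{k_2,n_2}=\sum_{l\le l_1+l_2}\pm\sqrt{(2l_1+1)(2l_2+1)(2l+1)}
\begin{pmatrix}l_1&l_2&l\\k_1&k_2&-k\end{pmatrix}
\begin{pmatrix}l_1&l_2&l\\n_1&n_2&-n\end{pmatrix}\psi_l^{k,n}.
\end{equation}
The signs will play no role. For fixed $l_1,l_2,l$ and $k_1$, orthogonality of the 3j symbols gives
\begin{equation}\label{eq:3jorth}
\sum_{k_2}\begin{pmatrix}l_1&l_2&l\\k_1&k_2&-k_1-k_2\end{pmatrix}^2\le\frac1{2l_1+1}.
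\end{equation}

\section{Main Results}\label{sec:main}
In the following statements $c_0>0$ is a sufficiently small absolute constant. We begin with unweighted patterns, which is the setting of \cite{BBM2,BC}.

\begin{theorem}\label{thm:plain}
Let $1\le m\le c_0N$, and define
\[
\Phi_{\Sp}=\min\Big\{\frac{N^{1/8}}{m^{1/2}},\frac{N^{1/2}}{m}\Big\},\qquad
\Phi_{\SO}=\min\Big\{\frac{N^{1/6}}{m^{1/2}},\frac{N^{1/3}}{m^{3/4}}\Big\}.
\]
Then
\begin{align*}
\min\{\Phi_{\Sp},1/\log N\}&\lesssim\mu_{\Sp}(m,B)\lesssim\Phi_{\Sp}\log N,\\
\min\{\Phi_{\SO},1/\log N\}&\lesssim\mu_{\SO}(m,B)\lesssim\Phi_{\SO}\sqrt{\log N}.
\end{align*}
\end{theorem}

The next theorem quantifies the largest possible benefit of diagonal preconditioning.

\begin{theorem}\label{thm:weighted}
Let $1\le m\le c_0N$, and define
\[
\Phi^{\mathrm w}_{\Sp}=\max\Big\{\frac{N^{1/6}}{m},\frac1{m^{1/2}}\Big\},\qquad
\Phi^{\mathrm w}_{\SO}=\min\Big\{\frac{N^{1/12}}{m^{1/2}},\frac{N^{1/2}}{m}\Big\}.
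\]
Then
\begin{align*}
\min\{\Phi^{\mathrm w}_{\Sp},1/\log N\}&\lesssim\mu^{\mathrm w}_{\Sp}(m,B)\lesssim\Phi^{\mathrm w}_{\Sp}\log^{3/2}N,\\
\min\{\Phi^{\mathrm w}_{\SO},1/\log N\}&\lesssim\mu^{\mathrm w}_{\SO}(m,B)\lesssim\Phi^{\mathrm w}_{\SO}\sqrt{\log N}.
\end{align*}
\end{theorem}

Since the coherence never exceeds one, each optimum equals $\min\{1,\Phi\}$ up to logarithmic factors, with the respective rate $\Phi$. Without weights, the regimes change at $m=N^{3/4}$ on $\Sp$ and at $m=N^{2/3}$ on $\SO$. With weights, they change at $N^{1/3}$ and $N^{5/6}$. We record the consequences for the two benchmarks.

\begin{corollary}\label{cor:main}
Let $m\le c_0N$ and consider unweighted patterns.
\begin{enumerate}
\item[(i)] If $m\ge N^{1/6}\log^2N$, every pattern on $\SO$ has $\mu(\nu)\gtrsim N^{1/12}m^{-1/2}$.
\item[(ii)] If $m\ge B^2/10$, every pattern on $\SO$ has $\mu(\nu)\gtrsim\mu_{\mathrm{LB}}\,m^{1/4}/\log N$.
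\item[(iii)] If $m\ge N^{3/4}$, some pattern on $\Sp$ with the elevations \eqref{eq:grid} has $\mu(\nu)\lesssim\mu_{\Sp}(m,B)\log N$.
\end{enumerate}
\end{corollary}

\begin{remark}
The first regime of Theorem \ref{thm:plain} has a simple interpretation. The narrowest beams occupy a fraction $B^{-1/2}$ of the sphere and $B^{-1}$ of the rotation group, so they see only this fraction of the samples. The rate is the Welch bound for the reduced number of rows. Once a beam sees about $B$ points, the beams can be made nearly orthogonal to each other. The second regime is governed by their inner products with columns that oscillate across the beam.
\end{remark}

\section{Column Norms and Expansions of Beams}\label{sec:beams}
The coherence does not change when a column is rescaled. A pattern could therefore try to avoid the regions where some columns concentrate, or to crowd into them. The first lemma limits both strategies.

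\begin{lemma}\label{lem:norms}
There is an absolute constant $c_1>0$ such that every weighted pattern on $\Sp$ or $\SO$ with $\mu(\nu)\le c_1/\log B$ has the following properties.
\begin{enumerate}
\item[(i)] $\norm{\psi_a}_\nu\lesssim1$ for every column of degree at most $B/2$.
\item[(ii)] $\norm{\beta_{l,0}}_\nu\gtrsim1$ for $l\le B/4$. On $\SO$, also $\norm{\beta_{l,l}}_\nu\gtrsim1$ for $l\le B/4$.
\item[(iii)] $\nu\{|z|\le3/4\}\ge1/3$.
\end{enumerate}
\end{lemma}

For a finite expansion $h=\sum_b\hat h_b\psi_b$ we write $\norm{\hat h}_1=\sum_b|\hat h_b|$, and we call the largest degree that occurs the degree of $h$. Separating diagonal from off-diagonal terms and using (i) gives the following corollary.

\begin{corollary}\label{cor:test}
Under the assumption of Lemma \ref{lem:norms}, if $h$ and $\psi_a$ have degree at most $B/2$, then
\[
|\inner h{\psi_a}_\nu|\lesssim|\inner h{\psi_a}_\sigma|+\mu(\nu)\norm{\hat h}_1,\qquad
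\norm h_\nu^2\lesssim\norm h_\sigma^2+\mu(\nu)\norm{\hat h}_1^2.
\]
\end{corollary}

To exploit this, we need many test functions with small $\norm{\hat h}_1$. They will be approximate eigenfunctions, to which the next lemma applies.

\begin{lemma}\label{lem:count}
Suppose that $\sum_{l\ge l_0}|c_l|^2\lesssim1$ and $\sum_{l\ge l_0}(l(l+1)-\Lambda)^2|c_l|^2\lesssim E^2$ for some $\Lambda\in\mathbb R$ and $E>0$. Then $\big(\sum_{l\ge l_0}|c_l|\big)^2\lesssim1+E/(l_0+1)$.
\end{lemma}

The first family consists of beam profiles away from the poles, modulated in the elevation.

\begin{lemma}\label{lem:packet}
Let $L\ge40$ and $|r|\le9L/10$ be integers. Let $k,n$ be integers such that $L+r-|k+n|$ and $L-r-|k-n|$ are even and nonnegative, and such that $|n-kr/L|\le2$ or $|k-nr/L|\le2$. Let $J\ge1$, and let $j$ be an integer with $|j|\le J\sqrt L$. Then
\[
h=e^{-\ii(k\phi+n\chi)}\beta_{L,r}(z)\cos j\theta
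\]
has degree at most $L+|j|$, and $\norm{\hat h}_1^2\lesssim JL/(1+\max\{|k|,|n|\})$.
\end{lemma}

The second family consists of the narrowest beams on $\SO$, modulated by spherical harmonics. Lemma 5 of \cite{BBM2} computes a mean of $l(l+1)$ with respect to squared 3j symbols. The next lemma rests on a variance of the same kind.

\begin{lemma}\label{lem:3j}
Let $s\ge1$ and $0\le j\le3s$ be integers, and put $h_k=\psi_s^{s,s}\psi_j^{k,0}$. Then $h_k$ has degree at most $s+j$, and
\[
\sum_{|k|\le j}\norm{\hat h_k}_1^2\lesssim(j+1)\Big(1+\frac j{\sqrt s}\Big).
\]
\end{lemma}

\section{Inequalities for Wigner d-functions}\label{sec:ineq}
The upper bounds require estimates that are uniform in the degree and both orders. For $f=f_l^{k,n}$ we put
\[
\lambda=l+\tfrac12,\qquad z_\pm=\frac{kn\pm\sqrt{(\lambda^2-k^2)(\lambda^2-n^2)}}{\lambda^2},\qquad T(z)=(z-z_-)(z_+-z).
\]
Krasikov \cite[Theorem 1]{Kras} proved, in our normalization, that
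\begin{equation}\label{eq:kras}
\sqrt{T(z)}\,f(z)^2\le6/\sqrt5\qquad\text{for }z_-\le z\le z_+\text{ and }l>\max\{|k|,|n|\}.
\end{equation}
We extend this to the whole interval and add a bound on the derivative.

\begin{lemma}\label{lem:point}
For all degrees and orders and all $|z|<1$, we have $\sqrt{|T|}\,f^2\lesssim1$ and $(1-z^2)|(f^2)'|\lesssim\lambda$.
\end{lemma}

For a column $\psi_b=\psi_l^{k,n}$ we write $\omega_b=\sqrt{\lambda^2-n^2}$. This number measures how fast $\psi_b$ varies in the directions orthogonal to the circles on which only $\chi$ changes. The next lemma says that a product of two columns can be large only if both vary slowly in these directions.

\begin{lemma}\label{lem:product}
Any two columns on $\SO$, equal or not, satisfy $\norm{\psi_a\psi_b}_\sigma^2\lesssim B^{3/2}/\omega_b$.
\end{lemma}

On the sphere we use the following consequences of Lemma \ref{lem:point}.

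\begin{lemma}\label{lem:sphere}
Let $f=f_l^{k,0}$ with $l<B$, and let $0<\delta\le1/2$. Then
\begin{equation}\label{eq:f4}
(|z|+B^{-1/2})f^4\lesssim\min\big\{B^2,\big||z|-z_+\big|^{-1}\big\},
\end{equation}
and
\[
\int(|z|+B^{-1/2})f^4\dd\sigma\lesssim\log B,\quad
\int f^4\dd\sigma\lesssim\sqrt B,\quad
\int_{\sin\theta\le\delta}f^2\dd\sigma\lesssim\delta,\quad
\int_0^\pi f^2\dd\theta\lesssim\log B.
\]
\end{lemma}

\section{Designing Sampling Patterns}\label{sec:design}
We now describe the patterns that give the upper bounds. Put $M=2B$. All random choices are independent, and angles that are not specified are uniform on $[0,2\pi)$.

\subsection{Unweighted patterns}
On $\SO$ we use the projection $x\mapsto xe_3$ onto $\Sp$, which forgets $\chi$. Let $E_1,E_2,E_3$ be the generators of the rotations about the coordinate axes, so that right multiplication by $e^{tE_3}$ adds $t$ to $\chi$.
\begin{itemize}
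\item[(P1)] \emph{Sphere, $m<B^{3/2}$.} Draw the points from $\sigma$ conditioned on $\sin\theta\ge\delta$, where $\delta^2=\min\{1/4,\sqrt B\log N/m\}$.
\item[(P2)] \emph{Sphere, $m\ge B^{3/2}$.} Use the elevations \eqref{eq:grid}. Split the indices with $|z_p|\le1/2$ into consecutive blocks of sizes $M_i\in[M,2M]$. In block $i$, assign the azimuths $2\pi j/M_i$, $0\le j<M_i$, in uniformly random order.
\item[(P3)] \emph{Rotation group, $m<B^2$.} Draw the points from $\sigma$.
\item[(P4)] \emph{Rotation group, $m\ge B^2$.} Let $R=\lfloor m/M\rfloor$. Partition $\Sp$ into $R$ cells $\Omega_i$ of equal area and diameter at most $\rho\asymp R^{-1/2}$, which is possible by \cite{RSZ}. Choose $\xi_i\in\SO$ with $\xi_ie_3\in\Omega_i$, and let $U_i$ be the cap of radius $\rho$ around $\xi_ie_3$. Every $y\in U_i$ equals $s_i(y)e_3$ for a unique rotation
\[
s_i(y)=\xi_ie^{t_1E_1+t_2E_2},\qquad t_1^2+t_2^2\le\rho^2 .
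\]
Draw $y_{ij}$ uniformly from $\Omega_i$ and use the points $s_i(y_{ij})e^{2\pi jE_3/M}$, $0\le j<M$. Draw the remaining $m-RM$ points from $\sigma$.
\end{itemize}

\subsection{Weighted patterns}
\begin{itemize}
\item[(P5)] \emph{Sphere.} Draw the points from the probability measure $\eta(z)\dd\sigma$, where
\[
\eta(z)\propto\frac1{(|z|+B^{-1/2})\log B}+\frac1{|z|^{1/3}(1-z^2)^{1/3}},
\]
and take $w_p\propto1/\eta(z_p)$. The second summand is the density used in \cite{BDWZ}.
\item[(P6)] \emph{Rotation group, $m<B^{5/2}$.} Draw $\theta_p$ uniformly from $[0,\pi]$ and take $w_p\propto\sin\theta_p$, as in \cite{BBM1}.
\item[(P7)] \emph{Rotation group, $m\ge B^{5/2}$.} Split $[0,\pi]$ into $R=\lfloor m/M^2\rfloor$ equal intervals. For each interval and each pair $(\phi,\chi)$ of the equiangular $M\times M$ grid, draw $\theta$ uniformly from the interval. Draw the remaining points as in (P6), and take $w_p\propto\sin\theta_p$.
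\end{itemize}

\begin{proposition}\label{prop:upper}
For $m\le N$, each of these patterns satisfies the corresponding upper bound of Theorem \ref{thm:plain} or Theorem \ref{thm:weighted} with probability at least $1/2$.
\end{proposition}

The coherence of a given matrix can be evaluated with $O(mN^2)$ operations. A fixed pattern with certified coherence is thus found after at most two draws on average.

\section{Conclusions and Future Works}
We have determined the smallest mutual coherence of sampled spherical harmonics and Wigner D-functions for $m\le c_0N$, up to logarithmic factors. On the sphere, preconditioning brings the Welch bound within logarithmic reach as soon as $m\ge N^{1/3}$. In the other three problems, the rates in Section \ref{sec:main} replace the Welch bound as the design target. We have not closed the logarithmic gaps or optimized the constants, and our patterns are randomized. It would be interesting to find patterns in closed form with the same rates, and to describe how the optimal coherence drops to zero between $m=c_0N$ and $m=CN$.

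\section{Proofs of Main Theorems}\label{sec:proofmain}
The upper bounds follow from Proposition \ref{prop:upper}. For the lower bounds, fix a pattern $\nu$ and write $\mu=\mu(\nu)$. We may assume $\mu\le c_1/\log B$, since otherwise there is nothing to prove. Note that $1\le m\le c_0N$ forces $B$ to be large. We put
\[
L=\lfloor B/8\rfloor,\qquad H=\lceil J\sqrt L\rceil\le L,
\]
where $J\in[1,\sqrt L]$ is chosen at the end of each argument. In the first three cases we estimate a sum of squared test integrals from below by positivity and from above by Corollary \ref{cor:test}.

We use the Fej\'er kernel $\mathcal F_Q(t)=\sum_{|q|<Q}(1-|q|/Q)e^{\ii qt}$, which is nonnegative and equals $Q$ at $t=0$. It also gives
\begin{equation}\label{eq:fejer}
\sum_{|j|<H}\Big(1-\frac{|j|}H\Big)\cos j\theta\cos j\theta'=\frac{\mathcal F_H(\theta-\theta')+\mathcal F_H(\theta+\theta')}2 ,
\end{equation}
which is nonnegative, and at least $H/2$ for $\theta=\theta'$. Furthermore, Bessel's inequality and \eqref{eq:sup} yield
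\begin{equation}\label{eq:bessel}
\sum_j\Big|\int\beta_{L,r}^2\cos j\theta\dd\sigma\Big|^2\lesssim\int_0^\pi\beta_{L,r}^4\sin^2\theta\dd\theta\lesssim\sqrt L .
\end{equation}

\subsection{Unweighted patterns on the sphere}
Let $\beta=\beta_{L,0}$ and $Q=\lfloor L/4\rfloor$. For $|q|<Q$ and $|j|<H$ define
\[
F(q,j)=\int e^{2\ii q\phi}\beta^2\cos j\theta\dd\nu .
\]
Insert the factors $(1-|q|/Q)(1-|j|/H)$ in $\sum|F(q,j)|^2$ and expand the squares. By \eqref{eq:fejer}, every pair of points contributes a nonnegative amount. Keeping only the diagonal pairs gives
\[
\sum_{q,j}|F(q,j)|^2\ge\frac{QH}2\sum_pw_p^2\beta(z_p)^4=\frac{QH}{2m}\int\beta^4\dd\nu\gtrsim\frac{QH\sqrt L}m .
\]
The last step uses Lemma \ref{lem:norms}(ii) and the relation $\beta^4\asymp\sqrt L\,\beta_{2L,0}^2$, which follows from \eqref{eq:beam} and \eqref{eq:peak}.

For $q\ge0$ we have $F(q,j)=\pm\inner h{\psi_L^{L,0}}_\nu$ with $h=e^{-\ii(L-2q)\phi}\beta\cos j\theta$, and $F(-q,j)=\overline{F(q,j)}$. By Lemma \ref{lem:packet}, $h$ has degree at most $2L$ and $\norm{\hat h}_1^2\lesssim J$. The corresponding inner product with respect to $\sigma$ vanishes unless $q=0$. Corollary \ref{cor:test} and \eqref{eq:bessel} therefore give $\sum|F(q,j)|^2\lesssim\sqrt L+QHJ\mu^2$. Comparing the two estimates, we obtain
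\[
\frac{\sqrt L}m\lesssim\frac1{LJ}+J\mu^2 .
\]
Take $J=\max\{1,Cm/L^{3/2}\}$, with $C$ so large that the first term on the right is absorbed by the left side. For small $c_0$ we have $J\le\sqrt L$. Hence $\mu^2\gtrsim\min\{L^{1/2}/m,L^2/m^2\}\asymp\Phi_{\Sp}^2$. \qed

\subsection{Unweighted patterns on the rotation group}
Let $\beta=\beta_{L,L}$ and $Q=\lfloor L/4\rfloor$. For $|q|<Q$ and $|k|\le j\le2H$ define
\[
F(q,j,k)=\int e^{2\ii q(\phi+\chi)}\beta^2\,\psi_j^{k,0}\dd\nu .
\]
With the Legendre polynomials $P_j$, consider the kernel
\[
\kappa(t)=\frac1{(H+1)^2}\Big(\sum_{j\le H}(2j+1)P_j(t)\Big)^2=\sum_{j\le2H}\kappa_j(2j+1)P_j(t).
\]
It is nonnegative with mean one on $[-1,1]$, so $\kappa_j\le1$. Moreover, $\kappa(1)=(H+1)^2$. Put $y_p=x_pe_3$, $t_p=2(\phi_p+\chi_p)$ and $v_p=w_p\beta(z_p)^2$. We insert the factors $(1-|q|/Q)\kappa_j$ and use the addition theorem for spherical harmonics to get
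\[
\sum_{q,j,k}|F(q,j,k)|^2\ge\sum_{p,p'}v_pv_{p'}\,\mathcal F_Q(t_p-t_{p'})\,\kappa(y_p\cdot y_{p'})\ge\frac{QH^2}m\int\beta^4\dd\nu\gtrsim\frac{QH^2L}m .
\]
The last step uses $\beta^4\asymp L\beta_{2L,2L}^2$ and Lemma \ref{lem:norms}(ii).

Now let $s=L-q$ and $s'=L+q$. Since $\psi_s^{s,s}=\sqrt{2s+1}\,\big(e^{-\ii(\phi+\chi)}(1+z)/2\big)^s$, we have
\[
F(q,j,k)=\frac{2L+1}{\sqrt{(2s+1)(2s'+1)}}\,\inner{\psi_s^{s,s}\psi_j^{k,0}}{\psi_{s'}^{s',s'}}_\nu .
\]
The prefactor is bounded, all degrees are at most $13L/4\le B/2$, and $j\le3s$. If $\nu$ is replaced by $\sigma$, then $F(q,j,k)$ vanishes for $q\ne0$. By Bessel's inequality, the squared moduli of the remaining values sum to at most $\norm{\beta^2}_\sigma^2\lesssim L$. Corollary \ref{cor:test} and Lemma \ref{lem:3j} now give
\[
\sum_{q,j,k}|F(q,j,k)|^2\lesssim L+\mu^2Q\sum_{j\le2H}(j+1)\Big(1+\frac j{\sqrt L}\Big)\lesssim L+QH^2J\mu^2 .
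\]
Thus
\[
\frac Lm\lesssim\frac1{LJ^2}+J\mu^2 .
\]
Take $J=\max\{1,C\sqrt m/L\}$ with $C$ large, which is at most $\sqrt L$ for small $c_0$. We conclude that $\mu^2\gtrsim\min\{L/m,L^2/m^{3/2}\}\asymp\Phi_{\SO}^2$. This completes the proof of Theorem \ref{thm:plain}. \qed

\subsection{Weighted patterns on the rotation group}
A weighted pattern may place many light points on any given beam. We therefore start by selecting a beam on which this does not happen.

Suppose $|z_p|\le3/4$. By \eqref{eq:beam}, the numbers $\beta_{L,r}(z_p)^2/(2L+1)$ form a probability distribution in $r$ with mean $Lz_p$ and variance at most $L/2$. At least half of its mass lies in $|r-Lz_p|\le\sqrt L$. The Cauchy--Schwarz inequality then gives $\sum_{|r|\le4L/5}\beta_{L,r}(z_p)^4\gtrsim L^{3/2}$. By Lemma \ref{lem:norms}(iii), the sum of $w_p^2$ over these points is at least $1/(9m)$. Hence there is an $r$ with $|r|\le4L/5$ such that $\beta=\beta_{L,r}$ satisfies
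\[
\sum_pw_p^2\beta(z_p)^4\gtrsim\sqrt L/m .
\]
Put $\tau=r/L$ and $Q=\lfloor L/400\rfloor$. For $q=(q_1,q_2)$ with $|q_1|,|q_2|<Q$ and for $|j|<H$, define
\[
F(q,j)=\int e^{2\ii(q_1\phi+q_2\chi)}\beta^2\cos j\theta\dd\nu ,
\]
and let $F_\sigma(q,j)$ be the same integral with respect to $\sigma$. Using Fej\'er kernels in all three variables, we obtain as before
\begin{equation}\label{eq:low3}
\sum_{q,j}|F(q,j)|^2\gtrsim L^2H\sqrt L/m .
\end{equation}

Next we write the integrand as a product of a beam and a function from Lemma \ref{lem:packet}. Define real numbers $u,v$ by
\[
2q=u(1,\tau)-v(\tau,1).
\]
Then $|u|,|v|\le10Q$. Suppose first that $|u|\le|v|$. Let $(k,n)$ be obtained by rounding the coordinates of $u(1,\tau)$ to the nearest integers, with ties toward zero, so that $|n|\le|k|$. The vector $(k',n')=(k,n)-2q$ lies within $1/2$ of $v(\tau,1)$ in each coordinate. Set
\[
n^*=n\operatorname{sgn}k,\qquad L'=2L-|k|,\qquad r'=2r-n^* .
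\]
The beam $\psi_a=\psi_{|k|}^{k,n}$ has modulus $\beta_{|k|,n^*}$. By \eqref{eq:beam},
\[
\beta_{|k|,n^*}\,\beta_{L',r'}=\Gamma\beta^2
\]
for a constant $\Gamma>0$. Since $|r'-L'\tau|=\big|n^*-|k|\tau\big|\le1$, evaluating at $z=\tau$ and using \eqref{eq:peak} gives $\Gamma^2\asymp\sqrt{(1+|u|)/L}$. With $h=e^{-\ii(k'\phi+n'\chi)}\beta_{L',r'}\cos j\theta$ we have
\[
\Gamma F(q,j)=\pm\inner h{\psi_a}_\nu,\qquad\Gamma F_\sigma(q,j)=\pm\inner h{\psi_a}_\sigma .
\]
The hypotheses of Lemma \ref{lem:packet} hold for $(L',r',k',n')$. Indeed, $L\le L'\le2L$ and $|r'|\le9L'/10$. The parity condition holds because $L'+r'\equiv k+n\equiv k'+n'\pmod2$. Finally, $|k'|+|n'|\le20Q+1\le L'-|r'|$ and $|k'-n'r'/L'|\le2$. So $h$ has degree at most $3L$, and $\norm{\hat h}_1^2\lesssim JL/(1+|v|)$.

The case $|u|>|v|$ is the same with the roles of $\phi$ and $\chi$ exchanged. In both cases, Corollary \ref{cor:test} gives
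\[
|F(q,j)|^2\lesssim|F_\sigma(q,j)|^2+\frac{\mu^2JL^{3/2}}{(1+\min\{|u|,|v|\})^{1/2}\,(1+\max\{|u|,|v|\})}.
\]
Each unit square contains $O(1)$ of the points $(u,v)$. The sum of the last term over $q$ is therefore $O(\mu^2JL^2)$. Since $F_\sigma(q,j)=0$ for $q\ne0$, combining \eqref{eq:bessel} and \eqref{eq:low3} yields
\[
\frac{\sqrt L}m\lesssim\frac1{L^2J}+J\mu^2 .
\]
Take $J=\max\{1,Cm/L^{5/2}\}$ with $C$ large, which is at most $\sqrt L$ for small $c_0$. Then $\mu^2\gtrsim\min\{L^{1/2}/m,L^3/m^2\}\asymp(\Phi_{\SO}^{\mathrm w})^2$. \qed

\subsection{Weighted patterns on the sphere}
In view of \eqref{eq:welch}, it suffices to prove $\mu\gtrsim B^{1/3}/m$ for $m\le cB^{2/3}$, where $c$ is a small constant. By Lemma \ref{lem:norms}(iii), some point, say $x_1$, has $|z_1|\le3/4$ and $w_1\ge1/(3m)$. We build a test function from columns that have a caustic near this point.

Fix a smooth real function $\varphi$ supported in $[-1,1]$ with $\varphi(0)=1$, and put
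\[
u(\theta)=B^{1/3}\varphi\big(B^{2/3}(\theta-\theta_1)\big),\qquad k=\lfloor B/10\rfloor,\qquad\Lambda=k^2/\sin^2\theta_1\le B^2/40 .
\]
Then $\norm u_\sigma\lesssim1$. On the support of $u$ we have $|k^2/\sin^2\theta-\Lambda|\lesssim B^{4/3}$, and each derivative of $u$ costs a factor $B^{2/3}$. Hence $\norm{(\Delta_{k,0}-\Lambda)u}_\sigma\lesssim B^{4/3}$. Expand $u=\sum_{l\ge k}c_lf_l^{k,0}$. Integration by parts gives $\sum(l(l+1)-\Lambda)^2c_l^2\lesssim B^{8/3}$, so $(\sum|c_l|)^2\lesssim B^{1/3}$ by Lemma \ref{lem:count}.

Where $\sin\theta\ge1/2$, the Cauchy--Schwarz inequality and \eqref{eq:sup} show that the series converges uniformly, and that
\[
\sum_{l>B/2}|c_lf_l^{k,0}|\lesssim B^{4/3}\Big(\sum_{l>B/2}l^{-7/2}\Big)^{1/2}\lesssim B^{1/12}.
\]
Thus $h=\sum_{l\le B/2}c_l\psi_l^{k,0}$ satisfies $|h(x_1)|\ge B^{1/3}/2$. Corollary \ref{cor:test} gives
\[
\frac{B^{2/3}}{12m}\le\norm h_\nu^2\lesssim1+\mu B^{1/3}.
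\]
For small $c$ this implies $\mu\gtrsim B^{1/3}/m$, and Theorem \ref{thm:weighted} follows. \qed

\subsection{Proof of Corollary \ref{cor:main}}
The points \eqref{eq:grid} have star discrepancy $1/m$ in $[-1,1]$. For two columns on the sphere, $f_af_b$ is an even or odd trigonometric polynomial in $\theta$ of degree less than $2B$. Koksma's inequality, Bernstein's inequality for the derivative in $L^1$, and Lemma \ref{lem:sphere} give, for every $m\ge2$,
\begin{equation}\label{eq:koksma}
\Big|\frac1m\sum_pf_a(z_p)f_b(z_p)-\int f_af_b\dd\sigma\Big|\le\frac{\TV_{[-1,1]}(f_af_b)}m\le\frac{2B}m\int_0^\pi|f_af_b|\dd\theta\lesssim\frac{B\log B}m .
\end{equation}
For $m\ge B^2/10$ it follows that $\mu_{\mathrm{LB}}\lesssim B\log B/m$, whereas $\Phi_{\SO}\asymp Bm^{-3/4}$. Theorem \ref{thm:plain} then gives (ii). Part (i) holds because $\Phi_{\SO}\ge N^{1/12}m^{-1/2}$ for $m\le N$. Part (iii) follows from Theorem \ref{thm:plain} and Proposition \ref{prop:upper} for the pattern (P2). \qed

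\section{Proofs of Lemmas and Proposition}\label{sec:prooflem}
\subsection{Proofs of Lemmas in Section \ref{sec:beams}}
\begin{proof}[Proof of Lemma \ref{lem:norms}]
Write $\mu=\mu(\nu)$. We first compare columns of equal orders. Fix $k,n$ with $l_0=\max\{|k|,|n|\}\le B/2$, where $n=0$ on the sphere, and let $G_{l,l'}=\inner{f_l}{f_{l'}}_\nu$. For distinct degrees below $B$ we have $|G_{l,l'}|\le\mu\sqrt{G_{l,l}G_{l',l'}}$. The coefficients in \eqref{eq:rec} satisfy
\[
\frac{l-l_0}{2l}\le\alpha_l\le1\quad(l>l_0),\qquad|\gamma_l|\le1,\qquad|\gamma_{l+1}-\gamma_l|\le\frac2{l+1}.
\]
Let $G^*=\max_{l_0\le l\le B-2}G_{l,l}$. Since $\alpha_{B-1}\gtrsim1$, the recurrence shows that $G_{B-1,B-1}\lesssim G^*$ as well.

Apply \eqref{eq:rec} to both sides of $\inner{zf_l}{f_{l+1}}_\nu=\inner{f_l}{zf_{l+1}}_\nu$. With $\varrho_l=\alpha_{l+2}/\alpha_{l+1}$, we obtain for $l_0\le l\le B-3$
\begin{equation}\label{eq:tele}
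G_{l+1,l+1}-G_{l,l}=\varrho_lG_{l,l+2}-\varrho_{l-1}^{-1}G_{l-1,l+1}+\frac{\gamma_{l+1}-\gamma_l}{\alpha_{l+1}}G_{l,l+1},
\end{equation}
where the middle term is absent for $l=l_0$. Each linear factor in the numerator or denominator of $\alpha_{l+1}^2$ is at least $l+1-l_0$, and it changes by at most $2$ when $l$ increases by one. Together with the bounds above, this gives
\[
\varrho_l\lesssim1,\qquad|\varrho_l-\varrho_l^{-1}|+\frac{|\gamma_{l+1}-\gamma_l|}{\alpha_{l+1}}\lesssim\frac1{l+1-l_0}.
\]
When we sum \eqref{eq:tele} starting from $l_0$, the term $G_{l,l+2}$ receives the coefficient $\varrho_l-\varrho_l^{-1}$, except for the last one, which receives $\varrho_l$. Hence $|G_{l,l}-G_{l_0,l_0}|\lesssim\mu G^*\log B$ for $l\le B-2$. For small $c_1$ this implies
\begin{equation}\label{eq:chain}
\tfrac12G_{l_0,l_0}\le G_{l,l}\le2G_{l_0,l_0},\qquad l_0\le l\le B-2 .
\end{equation}

We now compare different orders. Since $(f_0^{0,0})^2=1$ and $(f_1^{1,0})^2\le3/2$, \eqref{eq:chain} gives $\norm{f_l^{\epsilon,0}}_\nu^2\le3$ for $\epsilon\in\{0,1\}$ and $\epsilon\le l\le B-2$. Choose $\epsilon\equiv k+n\pmod2$. By \eqref{eq:jacobi}, the span of the $f_l^{k,n}$ with $l\le B-2$ is contained in the span of the $f_l^{\epsilon,0}$ with $l\le B-2$. Both systems are orthonormal for $\sigma$, and the diagonal of a reproducing kernel increases with the space. Therefore
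\[
\sum_{l=l_0}^{B-2}f_l^{k,n}(z)^2\le\sum_{l=\epsilon}^{B-2}f_l^{\epsilon,0}(z)^2 .
\]
Integrating against $\nu$ and using \eqref{eq:chain} gives $(B/2-1)G_{l_0,l_0}\le6B$. Another use of \eqref{eq:chain} proves (i).

For (ii), let $\beta_l$ stand for $\beta_{l,0}$ or $\beta_{l,l}$. Then $\beta_{l+1}^2=P\beta_l^2/e_l$, where respectively
\[
P=1-z^2,\quad e_l=\frac{2l+2}{2l+3}\qquad\text{or}\qquad P=\frac{(1+z)^2}4,\quad e_l=\frac{2l+1}{2l+3}.
\]
The function $h=(P/e_l-1)\beta_l$ is orthogonal to $\beta_l$ in $L^2(\sigma)$, and $\norm h_\sigma^2=e_{l+1}/e_l-1\lesssim(l+1)^{-2}$. By \eqref{eq:jacobi}, it is a combination of the two functions $f_{l+1},f_{l+2}$ with the same orders as $\beta_l$, with coefficients $O(1/(l+1))$. Part (i) gives, for $l\le B/4$,
\[
\big|\norm{\beta_{l+1}}_\nu^2-\norm{\beta_l}_\nu^2\big|=|\inner h{\beta_l}_\nu|\lesssim\frac{\mu}{l+1}.
\]
Since $\beta_0=1$, summation yields $\norm{\beta_l}_\nu^2\ge1/2$ if $c_1$ is small.

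Finally, $3z^2-1$ is a constant multiple of $f_2^{0,0}f_0^{0,0}$. Hence $\int z^2\dd\nu\le1/3+O(\mu)\le3/8$, and (iii) follows from Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
By the Cauchy--Schwarz inequality,
\[
\Big(\sum_{l\ge l_0}|c_l|\Big)^2\lesssim\sum_{l\ge l_0}\frac1{1+(l(l+1)-\Lambda)^2/E^2}.
\]
The numbers $l(l+1)$ with $l\ge l_0$ are at least $2(l_0+1)$ apart. Comparison with an integral gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:packet}]
Let $\beta=\beta_{L,r}$ and $l_0=\max\{|k|,|n|\}$. The assumptions imply $l_0\le L$. They also imply that $\beta\cos j\theta$ is $(1-z)^{|k-n|/2}(1+z)^{|k+n|/2}$ times a polynomial of degree $L-l_0+|j|$. By \eqref{eq:jacobi},
\[
\beta\cos j\theta=\sum_{l=l_0}^{L+|j|}c_lf_l^{k,n},\qquad\sum_lc_l^2\le1 .
\]
Since $\Delta_{k,n}=\Delta_{n,k}$, we may assume $|n-kr/L|\le2$. Then $|n-kz|\le2+|Lz-r|$. From $\Delta_{L,r}\beta=L(L+1)\beta$ and $\partial_\theta\beta=\beta\,(Lz-r)/\sin\theta$ we compute
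\begin{equation}\label{eq:quasi}
(\Delta_{k,n}-k^2-j^2)(\beta\cos j\theta)=\Big(L+\frac{(n-kz)^2-(Lz-r)^2}{\sin^2\theta}\Big)\beta\cos j\theta+\frac{2(Lz-r)+z}{\sin\theta}\,j\beta\sin j\theta .
\end{equation}
As $L\ge40$ and $|r|\le9L/10$, formula \eqref{eq:beam} gives $\beta^2/\sin^4\theta\lesssim\beta_{L-2,r}^2$. Under the probability measure $\beta_{L-2,r}^2\dd\sigma$, the variable $(1+z)/2$ has the beta distribution with parameters $L+r-1$ and $L-r-1$. Thus $z$ has mean $r/(L-1)$, variance $O(L^{-1})$ and fourth central moment $O(L^{-2})$. It follows that
\[
\int\frac{(Lz-r)^{2i}}{\sin^4\theta}\,\beta^2\dd\sigma\lesssim L^i,\qquad i=0,1,2 .
\]
The right side of \eqref{eq:quasi} therefore has norm $O(L+|j|\sqrt L)=O(JL)$ in $L^2(\sigma)$. We apply Lemma \ref{lem:count} with $E=JL$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:3j}]
The case $j=0$ is trivial. For $j\ge1$, put
\[
C_l^k=\sqrt{2l+1}\,\left|\begin{pmatrix}s&j&l\\s&k&-s-k\end{pmatrix}\right| .
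\]
Only degrees $s\le l\le s+j$ occur in \eqref{eq:CG}, so $\norm{\hat h_k}_1\le\sqrt{2j+1}\sum_lC_l^kC_l^0$. By \eqref{eq:3jorth}, $\sum_k(C_l^k)^2\le(2l+1)/(2s+1)\le4$. The Cauchy--Schwarz inequality with weights $C_l^0$ now gives
\[
\sum_k\norm{\hat h_k}_1^2\le(2j+1)\Big(\sum_lC_l^0\Big)\sum_lC_l^0\sum_k(C_l^k)^2\le4(2j+1)\Big(\sum_lC_l^0\Big)^2 .
\]
The number $C_l^0$ is the norm of the component with total angular momentum $l$ of the unit vector $v=|s,s\rangle\otimes|j,0\rangle$. With $\Lambda=s(s+1)+j(j+1)$, the squared total angular momentum $\mathbf J^2$ satisfies
\[
(\mathbf J^2-\Lambda)v=(2\mathbf J_3\otimes\mathbf J_3+\mathbf J_+\otimes\mathbf J_-+\mathbf J_-\otimes\mathbf J_+)v=\sqrt{2sj(j+1)}\;|s,s-1\rangle\otimes|j,1\rangle .
\]
Hence $\sum_l(C_l^0)^2=1$ and $\sum_l(l(l+1)-\Lambda)^2(C_l^0)^2=2sj(j+1)$. Lemma \ref{lem:count} with $l_0=s$ and $E=j\sqrt s$ yields $(\sum_lC_l^0)^2\lesssim1+j/\sqrt s$.
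\end{proof}

\subsection{Proofs of Lemmas in Section \ref{sec:ineq}}
\begin{proof}[Proof of Lemma \ref{lem:point}]
We first check that \eqref{eq:kras} holds for beams, with another constant. By symmetry we may take $k=l$. Stirling's formula in \eqref{eq:beam} gives $f^2\lesssim\lambda^{3/2}(\lambda^2-n^2)^{-1/2}$. On $[z_-,z_+]$ we have $\sqrt T\le(z_+-z_-)/2\le\lambda^{-3/2}(\lambda^2-n^2)^{1/2}$. So in all cases $\sqrt Tf^2\lesssim1$ wherever $T\ge0$.

Substitute $z=\tanh t$, and write $\dot f=(1-z^2)f'$ for the derivative in $t$. The eigenvalue equation for \eqref{eq:ode} becomes
\[
\ddot f+Wf=0,\qquad W=l(l+1)(1-z^2)-k^2-n^2+2knz=\lambda^2T-\frac{1-z^2}4 .
\]
The function $f\dot f$ tends to zero as $t\to\pm\infty$. At a nonzero extremum we have $\dot f^2=Wf^2$. There $W>0$, and $|f\dot f|=\sqrt Wf^2\le\lambda\sqrt Tf^2\lesssim\lambda$. This proves the second claim.

The function $\mathcal E=\dot f^2+Wf^2$ also tends to zero at both ends, because $(k\mp n)f(\pm1)=0$. It satisfies $\dot{\mathcal E}=\dot Wf^2$. Since $W$ is concave in $z$, the function $\mathcal E$ is first nondecreasing and then nonincreasing, so $\mathcal E\ge0$. Where $T<0$, we thus have $\dot f^2\ge|W|f^2\ge\lambda^2|T|f^2$. Hence $\lambda\sqrt{|T|}f^2\le|f\dot f|\lesssim\lambda$ there as well.
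\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:product}]
Let $\lambda,k,n,z_\pm$ be the parameters of $\psi_b$, and put $s=\omega_b/\lambda\in(0,1]$. On $|z|\le1-s^2/4$ we have $\sin\theta\ge s/2$, so $f_a^2\lesssim\sqrt B/s$ by \eqref{eq:sup}. This region contributes $O(\sqrt B/s)$ to $\int f_a^2f_b^2\dd\sigma$.

Next, $z_-\le kn/\lambda^2\le|n|/\lambda\le1-s^2/2$. For $z>1-s^2/4$ we therefore have $z-z_-\ge s^2/4$, and Lemma \ref{lem:point} gives $f_b^2\lesssim s^{-1}|z-z_+|^{-1/2}$. Splitting at $|z-z_+|=1/B$, and using $f_a^2\le2B$ and $\norm{f_a}_\sigma=1$, we find
\[
\int f_a^2|z-z_+|^{-1/2}\dd\sigma\lesssim\sqrt B .
\]
The region $z<-1+s^2/4$ is symmetric. The total is $O(\sqrt B/s)=O(B^{3/2}/\omega_b)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sphere}]
For $n=0$ we have $|T|=(|z|+z_+)\big||z|-z_+\big|$ and $z_+^2=1-k^2/\lambda^2\gtrsim1/B$. Lemma \ref{lem:point} and \eqref{eq:sup} give \eqref{eq:f4}, and the first integral bound follows. The second follows from the first on $|z|\ge1/2$, and from $f^2\lesssim\sqrt B$ on $|z|\le1/2$. For the third, we integrate $f^2\lesssim\big||z|-z_+\big|^{-1/2}$ over a set of length $O(\delta^2)$.

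In the last integral, the regions $|z|\le1/2$ and $\sin\theta\le1/B$ contribute $O(1)$. On the remaining region, both $\int f^4\dd z$ and $\int(1-z^2)^{-1}\dd z$ are $O(\log B)$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Proof of Proposition in Section \ref{sec:design}}
\begin{proof}[Proof of Proposition \ref{prop:upper}]
For a product $g=\psi_a\overline{\psi_b}$, let $Y_p=g(x_p)$ in (P1)--(P4), $Y_p=g(x_p)/\eta(z_p)$ in (P5), and $Y_p=\frac\pi2\sin\theta_p\,g(x_p)$ in (P6) and (P7). Put
\[
\varepsilon=\max_{a,b}\Big|\frac1m\sum_pY_p-\delta_{ab}\Big| .
\]
Multiplying all weights by a constant does not change the coherence, so $\mu(\nu)\le2\varepsilon$. We may assume that the asserted upper bound, without its implicit constant, is at most $1/2$.

In all patterns except (P2) the points are independent. Suppose that $|Y_p|\le K$ and $m^{-1}\sum_p\operatorname{Var}Y_p\le V$ for every $g$. By Bernstein's inequality for independent sums and a union bound, with probability at least $1/2$ all $N^2$ averages differ from their expectations by
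\begin{equation}\label{eq:bern}
O\Big(\sqrt{\frac{V\log N}m}+\frac{K\log N}m\Big).
\end{equation}
We also use that a real $C^1$ function $u$ on an interval $I$ satisfies
\begin{equation}\label{eq:osc}
(\osc_Iu)^2\le2\TV_I(u^2).
\end{equation}
This follows from $(x-y)^2\le2\big|x|x|-y|y|\big|$ and $\TV_I(u|u|)=\TV_I(u^2)$.

\medskip\noindent\emph{Patterns (P1), (P3), (P5) and (P6).}
In (P1), Lemma \ref{lem:sphere} shows that the expectations are $\delta_{ab}+O(\delta)$ and that $V\lesssim\sqrt B$. By \eqref{eq:sup}, $K\lesssim\sqrt B/\delta$. Hence $\varepsilon\lesssim\delta$. In the other three patterns the expectations equal $\delta_{ab}$. From \eqref{eq:sup} and $\mathbb E|Y_p|\le1$ we get $K,V\lesssim B$ in (P3) and $K,V\lesssim\sqrt B$ in (P6). In (P5) the normalizing constant of $\eta$ is of order one. Thus \eqref{eq:sup} gives $K\lesssim B^{1/3}$, and Lemma \ref{lem:sphere} gives $V\le\int|g|^2\eta^{-1}\dd\sigma\lesssim\log^2B$. In each case \eqref{eq:bern} yields the asserted bound.

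\medskip\noindent\emph{Pattern (P2).}
Write $g=e^{-\ii q\phi}u(z)$ with $u=f_af_b$ and $|q|<M$. For $q=0$ the error is $O(B\log B/m)$ by \eqref{eq:koksma}. For $q\ne0$ the sum $\sum_pY_p$ has mean zero. We reveal the azimuths one at a time and consider the associated martingale, as in \cite{McD}.

A point with $|z_p|>1/2$ gives an increment of modulus $|u(z_p)|$. By \eqref{eq:f4} and the spacing of \eqref{eq:grid}, the squares of these increments sum to $O(B^2+m\log m)=O(B^2\log B)$.

Let $I_i$ be the interval spanned by the values $z_p$ in block $i$. Exchanging two azimuths in this block changes the sum by at most $2\osc_{I_i}u$. This quantity therefore bounds each of the $M_i$ increments of the block. By \eqref{eq:osc} and Lemma \ref{lem:point},
\[
\sum_iM_i(\osc_{I_i}u)^2\lesssim B\int_{-1/2}^{1/2}\big(f_a^2|(f_b^2)'|+f_b^2|(f_a^2)'|\big)\dd z\lesssim B^2 .
\]
Azuma's inequality and a union bound give $\varepsilon\lesssim B\log N/m$ with probability at least $1/2$.

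\medskip\noindent\emph{Pattern (P4).}
Here $\rho\asymp\sqrt{B/m}\lesssim B^{-1/2}$ and $K\le2B$. We have $g(xe^{tE_3})=e^{-\ii qt}g(x)$ with $|q|<M$. If $q\ne0$, the expected sum over each cell vanishes. If $q=0$, then $g$ is a function on $\Sp$, and the cells have equal area. In both cases the average of the $Y_p$ has expectation $\delta_{ab}$. Each cell has measure $1/R$ and carries $M\le m/R$ points, and fewer than $M$ points remain. Therefore
\begin{equation}\label{eq:var}
\frac1m\sum_p\operatorname{Var}Y_p\le\sum_i\min_{c\in\mathbb C}\int_{U_i}|g\circ s_i-c|^2\dd\sigma+\frac{4B^2}m .
\end{equation}
The caps $U_i$ have bounded overlap, because they contain disjoint cells of area comparable to $\rho^2$. Let $\omega=\max\{\omega_a,\omega_b\}$. Taking $c=0$ and using Lemma \ref{lem:product}, we bound the sum on the right of \eqref{eq:var} by $O(\norm g_\sigma^2)=O(B^{3/2}/\omega)$.

For a second bound, let $X_jg(x)=\frac{\mathrm d}{\mathrm dt}g(xe^{tE_j})\big|_{t=0}$. Up to unimodular factors, the two operators $X_1\pm\ii X_2$ are the ladder operators
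\[
\psi_l^{k,n}\mapsto\sqrt{(l\mp n)(l\pm n+1)}\,\psi_l^{k,n\pm1}.
\]
For the column $\psi_b$ the square root is $O(\omega_b)$, and changing $n$ by one changes $\omega_b$ by a bounded factor. The same holds for $\psi_a$. The product rule and Lemma \ref{lem:product} give
\[
\norm{X_1g}_\sigma^2+\norm{X_2g}_\sigma^2\lesssim B^{3/2}(\omega_a+\omega_b)\lesssim B^{3/2}\omega .
\]
The parameters $(t_1,t_2)$ in the definition of $s_i$ are normal coordinates on $U_i$. The differential of the exponential map at distance at most $\rho$ from the origin differs from the identity by $O(\rho)$, and $|X_3g|\le2B|g|$. Hence
\[
|\nabla(g\circ s_i)|^2\lesssim\big(|X_1g|^2+|X_2g|^2+\rho^2B^2|g|^2\big)\circ s_i .
\]
The expression in parentheses does not depend on $\chi$. By the Poincar\'e inequality on the caps, the sum on the right of \eqref{eq:var} is therefore also
\[
O\big(\rho^2B^{3/2}\omega+\rho^4B^2\norm g_\sigma^2\big)=O\big(\rho^2B^{3/2}\omega+\rho B^{3/2}\big),
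\]
where we used $\norm g_\sigma^2\le2B$ and $\rho\lesssim B^{-1/2}$.

We use the first bound if $\omega\ge1/\rho$ and the second otherwise. This gives $V\lesssim\rho B^{3/2}\asymp B^2/\sqrt m$. By \eqref{eq:bern}, $\varepsilon\lesssim Bm^{-3/4}\sqrt{\log N}$.

\medskip\noindent\emph{Pattern (P7).}
The $M\times M$ grid integrates $g$ exactly in $\phi$ and $\chi$, so the expectations again equal $\delta_{ab}$. As in (P6), $K\lesssim\sqrt B$. Let $u_a=\sin\theta\,f_a^2$. Then $\int_0^\pi u_a\dd\theta=2$, and \eqref{eq:sup} and Lemma \ref{lem:point} give
\[
|\partial_\theta u_a|\le f_a^2+(1-z^2)|(f_a^2)'|\lesssim B .
\]
Thus $\TV_{[0,\pi]}(u_au_b)\lesssim B$. Since $(\sin\theta\,f_af_b)^2=u_au_b$, inequality \eqref{eq:osc} bounds the variance of a point drawn from the interval $I$ by $O(\TV_I(u_au_b))$. Each of the fewer than $M^2$ remaining points has variance $O(\sqrt B)$. Altogether $V\lesssim M^2B/m\asymp B^3/m$, and \eqref{eq:bern} gives $\varepsilon\lesssim B^{3/2}m^{-1}\sqrt{\log N}$.
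\end{proof}

\end{document}
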